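# A short proof and a correction of the limit theorem for semi-parametric multi-type Markov point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen, Coeurjolly and Waagepetersen (2025) state that their conditional pseudo likelihood estimator for multi-type Markov point processes is consistent at the usual rate and asymptotically normal. We give a short argument based on one orthogonality identity, without invoking any central limit theorem. Consistency is proved as stated. The normality statement, which uses deterministic norming matrices, is false in general, and we give a counterexample. We prove that it holds exactly when the sandwich covariance estimator is consistent. With estimated norming matrices, as used in practice, we prove asymptotic normality under the original assumptions alone.

## 1 Introduction

A point process model is usually fitted to a single pattern, so standard errors rest on limit theorems for a growing window. For Markov point processes such theorems are delicate, because a finite interaction range does not rule out dependence over long distances. Jensen, Coeurjolly and Waagepetersen (2025), henceforth JCW, consider inhomogeneous multi-type models with a non-parametric factor. Their main result, Theorem 2, asserts consistency and asymptotic normality of a conditional pseudo likelihood estimator.

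The established route to such results is to divide the score into lattice blocks, verify moment and centring conditions for the blocks, and apply a central limit theorem for conditionally centred random fields. Theorems of this kind are due to Guyon and Künsch (1992), Jensen and Künsch (1994), Comets and Janžura (1998) and Coeurjolly and Lavancier (2013, 2017). Ba and Coeurjolly (2023) take this route for inhomogeneous single-type processes. The proof of JCW is in a supplement that we have not seen, so our comparison is with these works.

In this paper we work directly with the points. The score residual of a point is orthogonal to every quantity that does not involve the type of that point. This identity and one Taylor expansion determine the limit law of the score. We need no external central limit theorem, no general theorem on estimating equations and no fourth moments of block sums.

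The argument also shows that the theorem needs a correction. Its first part is true and is proved here in full. Its second part cannot be proved as stated, since it fails for a Strauss hard-core model that meets all the assumptions. We give a necessary and sufficient condition for it, and we prove the studentized version with no added assumption.

Several ingredients are borrowed. Our calculation with characteristic functions is Stein's method in the form used by Bolthausen (1982). The closest earlier work is Comets and Janžura (1998), who combined that method with conditional centring and random norming on a lattice. Deb (2025) obtained Gaussian scale mixtures as limits of conditionally centred sums by the method of moments, with an Ising example where the mixture is not Gaussian. The general studentized theorems in both papers assume that the empirical variance stays away from zero. Here this is deduced from the conditions of JCW.

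## 2 Background on multi-type Markov point processes

A marked point is a pair $x=(u,j)$ with location $u\in\mathbb R^d$ and type $j\in\{1,\dots,p\}$. We write $|x-x'|$ for the distance between the locations of $x$ and $x'$. For a locally finite configuration $y$, let $y_\Delta$ be its part located in $\Delta$ and $\#y_\Delta$ the size of that part. Balls $B(u,r)$ are closed, $|\Delta|$ is volume, and $C$ is a constant that may change from line to line.

We consider a Papangelou conditional intensity $\lambda$ that is locally stable and has finite range $R$:
$$\lambda(x,y)\le\bar\lambda\quad\text{(LS)},\qquad\qquad \lambda(x,y)=\lambda(x,y_{B(u,R)})\quad\text{(FR)}.$$
Throughout, $Y$ is any point process satisfying the Georgii–Nguyen–Zessin formula
$$\mathbb E\sum_{x\in Y}f(x,Y\setminus x)=\mathbb E\sum_{j=1}^p\int f\{(u,j),Y\}\lambda\{(u,j),Y\}\,du,\qquad f\ge0. \tag{1}$$

Equivalently (Nguyen and Zessin, 1979), for bounded $\Delta$ the conditional density of $Y_\Delta$ given $Y_{\Delta^c}=z$ is proportional to
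$$\lambda(y\mid z)=\prod_{l=1}^{\#y}\lambda(x_l,z\cup\{x_1,\dots,x_{l-1}\}), \tag{2}$$
where $x_1,x_2,\dots$ is any ordering of $y$. The reference measure $dy$ is the unit rate multi-type Poisson law on $\Delta$, rescaled to give mass one to the empty configuration. It factorizes over disjoint regions, and (LS) gives
$$1\le\int\lambda(y\mid z)\,dy\le\exp(p\bar\lambda|\Delta|). \tag{3}$$

## 3 Semi-parametric model and conditional pseudo likelihood

In the model of JCW,
$$\lambda(x,y)=\phi_0(u)\exp\{\gamma^\top v(x,y)\},\qquad \gamma=T\beta .$$
Here $\phi_0\ge0$ is unknown, $v$ collects covariates and interaction statistics, $T$ is a matrix of full column rank, and $\beta\in\mathbb R^k$ is the true parameter. A violated hard core gives $\lambda=0$ whatever the parameter. Put $t(x,y)=T^\top v(x,y)$ if $\lambda(x,y)>0$, and $t(x,y)=0$ otherwise.

For $b\in\mathbb R^k$, the conditional type probabilities are
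$$p_b\{(u,j),y\}\propto 1[\lambda\{(u,j),y\}>0]\exp[b^\top t\{(u,j),y\}],\qquad j=1,\dots,p,$$
normalized to sum to one, with $0/0=0$. Let $\mu_b(u,y)$ and $V_b(u,y)$ be the mean and covariance matrix of $t\{(u,\cdot),y\}$ under these probabilities. The score residual is $h_b=t-\mu_b$.

For bounded windows $W_n$, let $D_n=W_n\ominus R$ be the eroded windows. From now on, sums over $x$ or $x'$ run over $Y_{D_n}$, and $f_x$ abbreviates $f(x,Y\setminus x)$. The log conditional pseudo likelihood is $\ell_n(b)=\sum_x\log p_{b,x}$. Define
$$e_n(b)=\sum_x h_{b,x},\qquad \hat S_n(b)=\sum_xV_{b,x},\qquad \hat\Sigma_n(b)=\sum_{x,x':\,|x-x'|\le R}h_{b,x}h_{b,x'}^\top. \tag{4}$$
Then $\ell_n$ has gradient $e_n$ and Hessian $-\hat S_n$, so it is concave. We drop $b$ from the notation when $b=\beta$. The sensitivity and score variance matrices are $S_n=\mathbb E\hat S_n$ and $\Sigma_n=\operatorname{Var}e_n$.

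The estimator $\hat\Sigma_n$ follows JCW and Coeurjolly and Rubak (2013). It includes the terms $x=x'$. These are omitted in display (17) of JCW but are needed for unbiasedness, see (10) below.

## 4 Asymptotic results

We use the following conditions, where $\varphi_{\min}$ is the smallest eigenvalue.

- **C.1** The sets $D_n$ increase and $|D_n|\to\infty$.
- **C.2** The model is that of Section 3, with $\beta$ in an open convex set $\Theta\subseteq\mathbb R^k$. The true $\lambda$ satisfies (LS), and both $\lambda$ and $t$ have range $R<\infty$.
- **C.3** There are constants $C,q$ such that $\|t(x,y)\|\le C\{1+\#y_{B(u,R)}\}^q$.
- **C.4** Both $\varphi_{\min}(|D_n|^{-1}S_n)$ and $\varphi_{\min}(|D_n|^{-1}\Sigma_n)$ have a positive lower limit.

Conditions C.1, C.2 and C.4 are those of JCW. Condition C.3 follows at once from their bounds on the covariates and interaction statistics.

**Theorem 1.** *Assume C.1–C.4 and let $n\to\infty$.*

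*(i) With probability tending to one, $\ell_n$ has exactly one local maximizer $\hat\beta_n$ in $\Theta$, and $\|\hat\beta_n-\beta\|=O_{\mathbb P}(|D_n|^{-1/2})$.*

*(ii) The convergence*
$$\Sigma_n^{-1/2}S_n(\hat\beta_n-\beta)\xrightarrow{d}N(0,I_k) \tag{5}$$
*holds if and only if*
$$|D_n|\big(\hat S_n^{-1}\hat\Sigma_n\hat S_n^{-1}-S_n^{-1}\Sigma_nS_n^{-1}\big)\xrightarrow{\mathbb P}0. \tag{6}$$

*(iii) Whether or not (6) holds, $\hat\Sigma_n(\hat\beta_n)$ is positive definite with probability tending to one, and*
$$\hat\Sigma_n(\hat\beta_n)^{-1/2}\hat S_n(\hat\beta_n)(\hat\beta_n-\beta)\xrightarrow{d}N(0,I_k). \tag{7}$$

The proof occupies Sections A and B. Theorem 2 of JCW asserts the existence and rate in (i), together with (5), under C.1–C.4 alone.

Condition (6) follows from decay of dependence at any rate. Let $\alpha_r(L)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E\in\sigma(Y_{B(u,r)})$ and $E'\in\sigma(Y_{B(u',r)})$ with $\|u-u'\|\ge L$.

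**Corollary 1.** *Assume C.1–C.4, and that $\alpha_r(L)\to0$ as $L\to\infty$ for each fixed $r$. Then (5) holds.*

## 5 A counterexample with four types of points

Take $d=2$, $p=4$ and $k=1$, and split the types into the groups $\{1,2\}$ and $\{3,4\}$. Points from different groups may not lie at distance less than $1$, and there is no other interaction. This is the Strauss hard-core model of JCW with hard-core distances and interaction ranges equal to $1$ between groups and $0$ within groups.

The covariates are the constants $(z_1,z_2,z_3,z_4)=(1,-1,0,0)$. They share one regression coefficient, with true value $\beta=0$. Thus $t\{(u,j),y\}=z_j$ whenever $\lambda\{(u,j),y\}>0$. Finally, let
$$L_n=4^{n^2},\qquad W_n=[-1,L_n+1]^2,\qquad D_n=[0,L_n]^2,\qquad U_n=[L_{n-1}+2,L_n]^2,$$
and let $\phi_0$ equal a constant $\kappa$ on $\bigcup_{n\ge1}U_n$ and zero elsewhere.

**Proposition 1.** *This model satisfies C.1–C.4, and (1) determines the law of $Y$ uniquely. For all sufficiently large $\kappa$, the convergence (5) fails.*

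The reason is that a positive fraction of the points form one cluster, whose group is decided by a single coin toss. The information about $\beta$ per unit area therefore remains random. Corollary 1 and Proposition 1 are proved in Section C.

## 6 Discussion

Conditional centring makes the score asymptotically Gaussian given its empirical variance. It does not make that variance deterministic, and Proposition 1 shows that uniqueness of the process does not do so either. The confidence intervals proposed by JCW use estimated matrices. With $\hat\Sigma_n$ as in (4), they are justified by (7) for every process satisfying C.1–C.4, including under phase coexistence.

## A Local sums

Write $N=|D_n|$. We use three terms.

- A function $f(x,y)$ is *local* if, for some $r,C,q$, it depends on $y$ only through $y_{B(u,r)}$ and $\|f(x,y)\|\le C\{1+\#y_{B(u,r)}\}^q$. The function may depend on $n$, but $r,C,q$ may not.
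- It is *centred* if $\sum_jf\{(u,j),y\}\lambda\{(u,j),y\}=0$ for all $u,y$.
- A random variable $\Phi_x$ attached to $x=(u,j)\in Y$ is *blind* if it is a function of $(u,Y\setminus x)$ only.

Sums and products of local functions are local. So is the sum of a local function over the points within a fixed distance of $x$. By C.2 and C.3, $h$ and $V$ are local. The function $h$ is centred because $p_\beta$ is proportional to $\lambda$.

By (1), (LS) and induction, the $m$th factorial moment of $\#Y_\Delta$ is at most $(p\bar\lambda|\Delta|)^m$. Hence $\#Y_{B(u,r)}$ has all moments bounded uniformly in $u$, and (1) gives
$$\mathbb E\sum_x\|f_x\|=O(N)\qquad\text{for local }f. \tag{8}$$
Summing over $j$ first on the right side of (1) gives the orthogonality identity
$$\mathbb E\sum_xf_x\Phi_x=0\qquad\text{for centred }f\text{ and blind }\Phi. \tag{9}$$
In every use of (9), the terms are bounded by a polynomial in the number of points in a bounded set, so they are integrable.

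If $f$ is centred and local with range $r$, then $\sum_{x':|x-x'|>r}f_{x'}$ is blind. By (9) and (8), $\sum_xf_x$ therefore has mean zero and
$$\operatorname{Var}\sum_xf_x=\mathbb E\sum_{x,x':\,|x-x'|\le r}f_xf_{x'}^\top=O(N). \tag{10}$$

## B Proof of Theorem 1

Put
$$Z_n=N^{-1/2}e_n,\qquad H_n=N^{-1}\hat S_n,\qquad G_n=N^{-1}\hat\Sigma_n,\qquad w_x=\sum_{x':\,|x-x'|\le R}h_{x'}.$$
Then $w$ is local, $e_n-w_x$ is blind, and $G_n=N^{-1}\sum_xh_xw_x^\top$. By (8) and (10), the sequence $(Z_n,H_n,G_n)$ is tight, and $N^{-1}S_n$ and $N^{-1}\Sigma_n$ are bounded.

### B.1 Two lemmas

The first lemma turns a lower bound in mean into one in probability. It is a finite energy argument of the kind familiar for lattice fields.

**Lemma 1.** *Let $f$ be local with positive semi-definite matrix values, and put $M_n=N^{-1}\sum_xf_x$. If $\liminf\varphi_{\min}(\mathbb EM_n)>0$, then $\mathbb P\{\varphi_{\min}(M_n)\ge c\}\to1$ for some $c>0$.*

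*Proof.* For $m\in\mathbb Z^d$, let $F_m$ be the part of $\sum_xf_x$ contributed by the cube $m+[0,1)^d$. For a fixed $\rho$, it is a function of $Y_{B(m,\rho)}$. Put $\Delta_m=B(m,\rho+R)$ and $K=\exp(p\bar\lambda|\Delta_m|)$.

Let $y$, $y'$ and $z$ be configurations in $B(m,\rho)$, $\Delta_m\setminus B(m,\rho)$ and $\Delta_m^c$ respectively. By (2) and (FR),
$$\lambda(y\cup y'\mid z)=\lambda(y\mid\emptyset)\,\lambda(y'\mid y\cup z).$$
Integrate out $y'$ and normalize, using (3) both times. The conditional density of $Y_{B(m,\rho)}$ given $Y_{\Delta_m^c}=z$ then lies between $K^{-1}\lambda(y\mid\emptyset)$ and $K\lambda(y\mid\emptyset)$. Averaging over $z$ gives the same bounds for the unconditional density. Hence, in the semi-definite order,
$$F_m':=\mathbb E(F_m\mid Y_{\Delta_m^c})\succeq K^{-2}\,\mathbb EF_m .$$

The difference $F_m-F_m'$ has mean zero given $Y_{\Delta_m^c}$, and by (FR) it depends only on $Y_{B(m,\rho+2R)}$. Two such differences are thus uncorrelated when their indices are more than $2\rho+3R$ apart. In the Frobenius norm, this and (8) give
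$$\mathbb E\Big\|\sum_m(F_m-F_m')\Big\|^2\le C\sum_m\mathbb E\|F_m\|^2\le C\,\mathbb E\sum_{x,x':\,|x-x'|\le\sqrt d}\|f_x\|\|f_{x'}\|=O(N).$$
So $M_n=N^{-1}\sum_mF_m'+o_{\mathbb P}(1)$, and the first term is at least $K^{-2}\mathbb EM_n$. ∎

The second lemma takes the place of a central limit theorem.

**Lemma 2.** *Let $f$ and $\omega$ be local and $\mathbb R^k$-valued, with $f$ centred and $e_n-\omega_x$ blind. Put*
$$F_n=N^{-1/2}\sum_xf_x,\qquad M_n=N^{-1}\sum_xf_x\omega_x^\top.$$
*Let $A_n=N^{-1}\sum_xa_x$, with $a$ local, include $M_n$ among its coordinates. Then $(F_n,Z_n,A_n)$ is tight. For any subsequential limit $(F,Z,A)$, with $M$ the corresponding part of $A$, almost surely*
$$\mathbb E(Fe^{is^\top Z}\mid A)=iMs\,\mathbb E(e^{is^\top Z}\mid A)\qquad\text{for all }s\in\mathbb R^k. \tag{11}$$

*Proof.* Tightness follows from (8) and (10). Let $A_n^x$ be $A_n$ computed from $Y\setminus x$. Deleting $x$ changes only terms within a fixed distance of $x$, so $\delta_x=N\|A_n-A_n^x\|$ is local.

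Fix $s$ and a Lipschitz function $g$ with compact support, and set
$$\Phi=g(A_n)\exp(is^\top Z_n),\qquad \Phi_x=g(A_n^x)\exp\{is^\top(Z_n-N^{-1/2}\omega_x)\}.$$
Then $\Phi_x$ is blind, and Taylor's formula gives
$$|\Phi-\Phi_x-iN^{-1/2}(\omega_x^\top s)\Phi|\le CN^{-1}(\|\omega_x\|^2+\delta_x).$$
By (9) and then (8),
$$\mathbb E(F_n\Phi)=N^{-1/2}\,\mathbb E\sum_xf_x(\Phi-\Phi_x)=i\,\mathbb E(M_ns\,\Phi)+O(N^{-1/2}).$$

We may pass to the limit, since $F_n$ is bounded in $L^2$ and $M_ng(A_n)$ is bounded. Thus $\mathbb E\{g(A)(F-iMs)e^{is^\top Z}\}=0$, where $F$ and $M$ are integrable by Fatou's lemma. As $g$ is arbitrary, (11) holds almost surely for all rational $s$. Under a regular conditional law given $A$, both sides are continuous in $s$, so it holds for all $s$. ∎

### B.2 Consistency

The functions $h_b$ and $V_b$ and their derivatives in $b$ are built from $t$ and its first three cumulants under $p_b$. They are therefore bounded by $C[1+\max_j\|t\{(u,j),y\}\|]^3$, uniformly in $b$. By (8), there are variables $\eta_n=O_{\mathbb P}(1)$ such that, for all $b$,
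$$\|N^{-1}\hat S_n(b)-H_n\|+\|N^{-1}\hat\Sigma_n(b)-G_n\|\le\eta_n\|b-\beta\|. \tag{12}$$

The following statements hold with probability tending to one. By Lemma 1 and C.4, $\varphi_{\min}(H_n)\ge c$ for a constant $c>0$. Put $\rho_n=4(\|Z_n\|+1)/c=O_{\mathbb P}(1)$. The ball with centre $\beta$ and radius $N^{-1/2}\rho_n$ lies in $\Theta$. For all $s$ with $\|s\|=\rho_n$, Taylor's formula and (12) give
$$\ell_n(\beta+N^{-1/2}s)-\ell_n(\beta)\le\rho_n\big(\|Z_n\|-\tfrac12c\rho_n+N^{-1/2}\eta_n\rho_n^2\big)<0.$$
So $\ell_n$ has a local maximizer $\hat\beta_n$ inside the ball. The Hessian there is negative definite by (12), and concavity then excludes any other local maximizer. This proves (i).

Expanding $e_n(\hat\beta_n)=0$ with (12) also gives
$$N^{1/2}(\hat\beta_n-\beta)=H_n^{-1}Z_n+o_{\mathbb P}(1). \tag{13}$$

### B.3 Asymptotic normality

Every subsequence has a further subsequence along which
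$$(Z_n,H_n,G_n)\xrightarrow{d}(Z,H,G),\qquad N^{-1}S_n\to S,\qquad N^{-1}\Sigma_n\to\Sigma.$$
It suffices to argue along such subsequences. The matrices $S$ and $\Sigma$ are positive definite by C.4, and $\varphi_{\min}(H)\ge c$ almost surely.

Apply Lemma 2 with $f=h$, $\omega=w$ and $A_n=(H_n,G_n)$. For $\psi(s)=\mathbb E(e^{is^\top Z}\mid A)$, equation (11) reads $\nabla\psi(s)=-Gs\,\psi(s)$. Since $G$ is symmetric and $\psi(0)=1$,
$$\mathbb E(e^{is^\top Z}\mid A)=\exp(-s^\top Gs/2). \tag{14}$$
Thus $G$ is positive semi-definite and $Z$ is conditionally $N(0,G)$.

By (13), the left side of (5) converges in law to a vector that is conditionally $N(0,Q)$, where
$$Q=\Sigma^{-1/2}S\,H^{-1}GH^{-1}S\,\Sigma^{-1/2}.$$
This vector is standard normal if $Q=I_k$ almost surely. Conversely, suppose it is standard normal. Its characteristic function at $\sqrt2s$ and $2s$ shows that $\exp(-s^\top Qs)$ has mean $\exp(-\|s\|^2)$ and variance zero. This holds for every $s$, so $Q=I_k$ almost surely.

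The left side of (6) converges in law to $H^{-1}GH^{-1}-S^{-1}\Sigma S^{-1}$, which also vanishes exactly when $Q=I_k$. This proves (ii).

### B.4 Estimated norming matrices

By (12)–(14), part (iii) follows once $G$ is shown to be almost surely invertible. The left side of (7) then converges in law to $G^{-1/2}Z$, which is $N(0,I_k)$.

Define
$$\zeta(x,y)=w(x,y)-\sum_lw\{(u,l),y\}\,p_\beta\{(u,l),y\},\qquad M_n=N^{-1}\sum_x\zeta_x\zeta_x^\top.$$
Then $\zeta$ is local and centred, and $e_n-\zeta_x$ is blind. For a unit vector $s$, equation (9), the Cauchy–Schwarz inequality and (8) give
$$N^{-1}s^\top\Sigma_ns=N^{-1}\mathbb E\sum_x(s^\top h_x)(s^\top\zeta_x)\le C\{s^\top(\mathbb EM_n)s\}^{1/2}.$$
By C.4 and Lemma 1, every subsequential limit $M$ of $M_n$ is almost surely positive definite.

Now take $A_n=(H_n,G_n,M_n)$, passing to a further subsequence. The derivation of (14) applies unchanged. Lemma 2 with $f=\omega=\zeta$ then gives, almost surely,
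$$\|Ms\|\exp(-s^\top Gs/2)\le\mathbb E(\|F\|\mid A)<\infty\qquad\text{for all }s.$$
If $Gs=0$ for some $s\neq0$, the left side would be unbounded along the multiples of $s$. Hence $G$ is invertible, which proves (iii). ∎

## C Proofs of Corollary 1 and Proposition 1

### C.1 Proof of Corollary 1

Let $f$ be real-valued and local with range $r\ge R$, and put $\bar f(u)=\sum_jf\{(u,j),Y\}\lambda\{(u,j),Y\}$. This variable depends only on $Y_{B(u,r)}$ and has uniformly bounded fourth moments. Use (8) for pairs within distance $r$, and apply (1) twice for the remaining pairs. This gives
$$\operatorname{Var}\sum_xf_x=\int_{D_n}\int_{D_n}1(\|u-u'\|>r)\operatorname{Cov}\{\bar f(u),\bar f(u')\}\,du\,du'+O(N).$$

The inequality of Davydov (1968) states that $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$, where $\alpha$ is the strong mixing coefficient between $\xi$ and $\xi'$. The integrand is therefore at most $C\alpha_r(\|u-u'\|)^{1/2}$ in absolute value, and the variance is $o(N^2)$.

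Applied to the entries of $V$ and $hw^\top$, this shows that $H_n-N^{-1}S_n$ and $G_n-N^{-1}\Sigma_n$ tend to zero in probability. Here $\mathbb E\hat\Sigma_n=\Sigma_n$ by (10). Together with C.4, this gives (6). ∎

### C.2 Proof of Proposition 1

We use the cluster representation of the Widom–Rowlinson model (Chayes, Chayes and Kotecký, 1995; Georgii and Häggström, 1996), derived below, and two published results.

- **(a)** A point process with a positive density on a bounded set, whose conditional intensity is everywhere at least $\tau$, stochastically dominates the Poisson process of intensity $\tau$ (Georgii and Küneth, 1997, Theorem 1.1).
- **(b)** In a Poisson process of intensity $\tau$ on a square, join points at distance less than $1$. If $\tau$ exceeds a finite critical value, the size of the largest component divided by the area converges in probability to a positive constant as the square grows (Penrose, 2003, Theorem 10.9).

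Conditions C.1–C.3 clearly hold, with $R=1$ and $\bar\lambda=\kappa$, and so does C.3 in the form given by JCW. The squares $U_n$ are more than $1$ apart. By (2), the processes $Y_{U_n}$ are independent, with densities proportional to $\kappa^{\#y}$ on the allowed configurations. The law of $Y$ is therefore unique.

*Clusters.* Join locations at distance less than $1$. A set $\xi\subset U_n$ with $c(\xi)$ components has $2^{\#\xi+c(\xi)}$ allowed assignments of types, all of equal weight. Given the locations, each component thus chooses its group by an independent fair coin. The locations themselves have density proportional to $(2\kappa)^{\#\xi}2^{c(\xi)}$.

A new point meets at most five components, because among six points of an open unit disc some two are less than $1$ apart. The conditional intensity of the locations is therefore at least $2\kappa\cdot2^{-4}=\kappa/8$. Let $K_n$ be the size of the largest component in $U_n$, and note that $|U_n|/N\to1$. For large $\kappa$, (a) and (b) give a constant $\varepsilon>0$ with $\mathbb P(K_n\ge\varepsilon N)\to1$.

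*The matrices.* Let $\nu_n$ and $\nu_n'$ count the points in $D_n$ of groups $\{1,2\}$ and $\{3,4\}$. Types 1 and 2 always have equal conditional probability. Hence $\mu=0$, $h_x=z_j$ for $x=(u,j)$, and $\sum_xh_x^2=\nu_n$.

The function $V-h^2$ is centred by the definition of $V$. The function $h(w-h)$ is centred because $w-h$, the sum of the neighbours' covariates, is the same for every allowed type at $u$. By (10),
$$\hat S_n=\nu_n+O_{\mathbb P}(N^{1/2}),\qquad \hat\Sigma_n=\nu_n+O_{\mathbb P}(N^{1/2}),\qquad S_n=\Sigma_n=\mathbb E\nu_n.$$
By (a) and the symmetry between the groups, $\mathbb E\nu_n\ge\kappa|U_n|/16$. This verifies C.4.

*Failure of (5).* Suppose that (5), and hence (6), holds. By Lemma 1, $H_n$ stays away from zero in probability, so (6) becomes $N/\nu_n-N/\mathbb E\nu_n\to0$ in probability. Thus $\nu_n-\mathbb E\nu_n=o_{\mathbb P}(N)$. Since $\nu_n'$ has the same law as $\nu_n$, it follows that $\nu_n-\nu_n'=o_{\mathbb P}(N)$.

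Now condition on all locations and on the coins of all components except one largest component in $U_n$. The two equally likely values of $\nu_n-\nu_n'$ differ by $2K_n$, so $\mathbb P(|\nu_n-\nu_n'|\ge K_n)\ge1/2$. As $\mathbb P(K_n\ge\varepsilon N)\to1$, this is a contradiction. ∎
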